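# The Separation Needed for Consistent Group Selection in Ultrahigh Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency of spike and slab posteriors is often derived from a separation condition: the mean response must be far from every model that omits an active group and is at most $K$ times as large as the true model. With $s$ active groups of size $m$ among $G$ groups, Yang and Narisetty (2020) require a squared distance of order at least $sm\log G$, while $\log G+\sqrt{m\log G}$ suffices for orthogonal designs. We study how far their condition can be weakened for arbitrary designs, with Gaussian noise of known variance. For fixed $K\ge2$, $\log G\ge K^2s^3\log(Ks)$ and sample size $n\ge100Ks(m+\log G)$, the optimal order is $s\log G+\sqrt{sm\log G}$. Below it, there is a design on which every prior, and every other method, fails. For $m=1$, under the same conditions, the optimal order is $(1+s/K)\log G$ uniformly in $K$. For fixed $K$, the lower bound persists up to a power of $\log s$ whenever $\log G$ exceeds a fixed positive power of $s$. The hard designs are built from tensor products of multiplicity codes.

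**Keywords:** group selection, spike and slab priors, minimax lower bound, identifiability, multiplicity codes.

## 1 Introduction

An attraction of Bayesian variable selection is that it can be consistent when the covariates are strongly correlated. In place of the irrepresentable condition of the Lasso (Zhao and Yu, 2006), one assumes that no wrong model of moderate size reproduces the mean response. Conditions of this type were used by Chen and Chen (2008) and Narisetty and He (2014), and were extended to grouped covariates by Yang and Narisetty (2020).

Consider the regression model

$$Y=\sum_{g=1}^G X_g\beta_g+\epsilon,\qquad \epsilon\sim N_n(0,I), \tag{1.1}$$

where each $X_g$ is $n\times m$ and the known error variance is scaled to one. Let $t=\{g:\beta_g\ne0\}$ and $s=|t|\ge1$, and let $P_k$ project onto the span of the groups in $k$. The separation of $\beta$ is

$$\Delta(\beta;K)=\min\big\{\|(I-P_k)X\beta\|^2:\ k\not\supseteq t,\ |k|\le Ks\big\}. \tag{1.2}$$

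The specificity condition (A.5) of Yang and Narisetty (2020) asks for a separation of order at least $sm\log G$. For orthogonal designs the optimal order is $\log G+\sqrt{m\log G}$ (Butucea et al., 2023). It is natural to ask whether a better prior or a better proof could remove the factor $s$.

Existing results for general designs do not answer this question. Shen et al. (2012, 2013) and Guo et al. (2021) divide the squared distance to a wrong model by the number of variables it misses, and identify $\log G$ as the critical order of that ratio. Wainwright (2009) and Gao and Aragam (2025) work with the smallest coefficient and a conditional eigenvalue. Zhang et al. (2026) give sufficient conditions for group selection, which ask for a distance of order $sm\log n+s\log G$ from the empty model. We know of no earlier lower bound on (1.2), valid for all methods and for $K\ge2$, that exceeds the orthogonal order.

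The obstacle is geometric. To hide the truth among $G^{cs}$ models, their means must lie within squared distance about $s\log G$ of one another. In a well conditioned design, deleting the weakest group loses only a fraction of order $1/s$ of the signal, which leads back to $\log G$. We need a design in which deleting *any one* active group loses a constant fraction of the *whole* signal, and $Ks$ other groups cannot repair the loss. This must hold for $G^{cs}$ overlapping models at once.

In this paper we construct such designs. When $\log G\ge K^2s^3\log(Ks)$ and $K\ge2$ is fixed, they show that the order $s\log G+\sqrt{sm\log G}$ is necessary for every method. A testing rule attains this order on every design. Thus the order $sm\log G$ cannot be lowered for groups of bounded size, and we find exactly how much it can be lowered for large groups. For $m=1$ we also find the dependence on $K$. A second construction loses a power of $\log s$ but covers a much wider range of $G$.

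Section 2 states the results, Section 3 applies them to two specific models, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

## 2 Limits of Group Selection

### 2.1 Model

We work with (1.1) and an integer $K\ge2$.

**Selectors:** A selector $\hat t$ is any function of $(X,Y)$, possibly randomized, whose values are subsets of $\{1,\dots,G\}$. The posterior mode and a posterior draw under any prior are selectors.

**Thresholds:** For a given design, let $\Theta(\delta)=\{\beta:|t|=s,\ \Delta(\beta;K)\ge\delta\}$. Let $\Delta^*$ be the infimum of those $\delta$ for which every design admits a selector with $P_\beta(\hat t=t)\ge1/2$ for all $\beta\in\Theta(\delta)$.

**Regular designs:** A design is regular if $X_g'X_g=nI_m$ for all $g$, and the columns of any $(K+1)s$ or fewer groups are linearly independent.

**Rates:** The letter $c$ denotes positive absolute constants, and

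$$\psi(j)=j\log G+\sqrt{jm\log G}.$$

Yang and Narisetty (2020) measure the size of a model by its rank. On a regular design their quantity $\Delta_2$ equals (1.2), and the quantity $\Delta_1$ in their sensitivity condition (A.4) is at least as large. Our lower bounds therefore apply to their two conditions together.

### 2.2 The Posterior and a Testing Rule

In the prior of Yang and Narisetty (2020), each group is active with probability $q$ and has the slab $N(0,\tau^2I_m)$. The posterior of the active set $Z$ is

$$P(Z=k\mid Y)\propto\Big(\frac q{1-q}\Big)^{|k|}\,|I+\tau^2X_k'X_k|^{-1/2}\exp\Big\{\tfrac12Y'X_k(\tau^{-2}I+X_k'X_k)^{-1}X_k'Y\Big\}. \tag{2.1}$$

This compares whole models. The following rule instead tests one group at a time. For $g\in k$, put

$$\Gamma_g(k)=\|(P_k-P_{k\setminus g})Y\|^2-\operatorname{rank}(P_k-P_{k\setminus g}).$$

Call a model $k_0$ *closed* if $\Gamma_g(k)\le20\psi(|k|)$ for all $k\supseteq k_0$ and $g\in k\setminus k_0$. The full model is always closed. Let $\hat t_{\rm cl}$ be a closed model of smallest size. This rule adapts the support testing idea of Misra et al. (2020), and it uses neither $s$ nor $K$.

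### 2.3 Theoretical Results

The lower bounds use the following conditions.

(C.1) On the sparsity: $s\le G^{1/3}$, and $G$ exceeds a large absolute constant.

(C.2) On the sample size: $n\ge100Ks(m+\log G)$.

(C.3) On the number of groups: $\log G\ge K^2s^3\log(Ks)$.

These are compatible with the regime $G=e^{o(n)}$ of Yang and Narisetty (2020). For fixed $K$ and large $n$, one may take $s\approx n^{0.1}$, $\log G\approx n^{0.4}$ and any $m\le n^{0.8}$.

**Theorem 2.1.** *Under (C.1)–(C.3), there is a regular design on which every selector satisfies*

$$P_\beta(\hat t=t)\le G^{-cs}\quad\text{for some }\beta\in\Theta\big(c\,\psi(s)/K\big).$$

*In particular, for every prior, including priors that depend on the design, some such $\beta$ has $E_\beta P(Z=t\mid Y)\le G^{-cs}$.*

The next result does without (C.3).

**Theorem 2.2.** *For every integer $a\ge1$ there are $c_a,C_a>0$ with the following property. Assume (C.1) and (C.2), and suppose that $\bar s=\min\{s,(\log G)^a\}$ is at least $\max\{C_a,K\}$. Then there is a regular design on which every selector satisfies*

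$$P_\beta(\hat t=t)\le G^{-1}\quad\text{for some }\beta\in\Theta\Big(\frac{c_a\,\psi(\bar s)}{K(\log\bar s)^{2a+2}}\Big).$$

When $\log G\ge s^{1/a}$, only a power of $\log s$ is lost. When $s$ is a small power of $G$ and $K$ is fixed, the theorem shows that no fixed power of $\log G$ is a sufficient separation, even for $m=1$.

The upper bounds need none of (C.1)–(C.3). The first allows an approximation error.

**Theorem 2.3.** *Let $G\ge3$, let the design be arbitrary, and let $Y=X\beta+e+\epsilon$, where $e$ is fixed and $\|e\|^2\le\psi(s)$. If $\Delta(\beta;K)\ge160\psi(s)$, then $P(\hat t_{\rm cl}=t)\ge1-1/G$.*

**Theorem 2.4.** *Let $m=1$ and $G\ge3$. For every design there is a selector, depending on $s$ and $K$, such that $P_\beta(\hat t=t)\ge1-3/G$ whenever $|t|=s$ and $\Delta(\beta;K)>800(1+s/K)\log G$.*

**Corollary 2.5.** *Under (C.1)–(C.3),*

$$c\{\psi(1)+\psi(s)/K\}\le\Delta^*\le160\,\psi(s).$$

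*If also $m=1$, then $c(1+s/K)\log G\le\Delta^*\le800(1+s/K)\log G$.*

For $m=1$ in this regime, the orthogonal order is recovered exactly when the truth is separated from all wrong models of size up to order $s^2$. No fixed multiple of $s$ is enough.

For large groups, the usual criteria do not attain Theorem 2.3 on all designs.

**Proposition 2.6.** *Let $G\to\infty$, $2\le s\le G^{1/3}$ and $n\ge Gm$. There are regular designs on which the following hold for every $K$.*

*(a) If $q\le1/2$ and $n\tau^2\ge G^2$, then the posterior (2.1) satisfies $P(Z=t\mid Y)\to0$ in probability for some $\beta\in\Theta(sm\log G/8)$.*

*(b) For some $\beta\in\Theta(cs\psi(1))$, with probability tending to one, a model of size $s$ disjoint from $t$ has a smaller residual sum of squares than $t$.*

Part (a) covers the hyperparameters in conditions (A.2) and (A.3) of Yang and Narisetty (2020). Part (b) covers best subset selection and every information criterion whose penalty depends only on model size. When $m\ge s\log G$, the posterior (2.1) thus needs order $sm\log G$ and these criteria need order $s\sqrt{m\log G}$, whereas order $\sqrt{sm\log G}$ suffices for $\hat t_{\rm cl}$.

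## 3 Applications to Specific Statistical Models

### 3.1 Nonparametric Additive Models

Let $EY_i=\sum_{g\in t}f_g(x_{ig})$ with $x_{ig}\in[0,1]$. Assume that $s$ and the $l$th derivatives of the $f_g$ are bounded by known constants, and that $\log G\le n$. Splines of order $l$ and dimension $m$ with equally spaced knots approximate each $f_g$ uniformly within $O(m^{-l})$ (Schumaker, 2007).

Let $X\beta$ be the sum of these approximants, each assumed nonzero, so that $\|e\|^2=O(nm^{-2l})$. Taking $m$ to be a large multiple of $(n^2/\log G)^{1/(4l+1)}$ gives $\|e\|^2\le\psi(s)$. By Theorem 2.3, a spline separation of order

$$\log G+n^{1/(4l+1)}(\log G)^{2l/(4l+1)}$$

suffices, whatever the dependence among the covariates. The power of $n$ is that of nonparametric testing (Ingster, 1993). Theorem 3.1 of Yang and Narisetty (2020) uses a larger spline basis and requires order at least $n^{1/(2l)}\log G$.

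### 3.2 Seemingly Unrelated Regressions

Suppose that $m$ equations with independent errors share an active set and a common $n_0\times G$ design. The proof of Lemma S.1 shows that Theorems 2.1 and 2.2 hold within this smaller class, with (C.2) replaced by $n_0\ge100Ks(1+\log G)$.

For fixed $K$, under this condition, (C.1) and (C.3), the separation needed per equation therefore has worst-case order

$$\frac{s\log G}{m}+\sqrt{\frac{s\log G}{m}}.$$

Pooling equations reduces the requirement in proportion to $m$ until $m$ reaches $s\log G$, and in proportion to $\sqrt m$ afterwards.

## 4 Conclusion

Under (C.1)–(C.3), we have found the weakest separation that permits exact group selection on all designs, up to constants when $K\ge2$ is fixed. The dependence on the number of active groups is a feature of the problem, and no choice of prior removes it.

Some questions remain open. When $G$ is polynomial in $s$, our upper and lower bounds do not match. For growing $m$ we have not determined the dependence on $K$. The constants in the lower bounds are very small, and the selectors in the upper bounds use exhaustive search.

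## Supplementary Material

The construction assigns one group to each possible local view of a multivariate polynomial. Signed combinations of local views appear in the work of Dinur et al. (2003) on lattice problems. Guruswami et al. (2010) used expanders to build real subspaces whose vectors are spread out. Here the subspace must also contain very many sparse indicator vectors. Lemmas S.2, S.4 and S.7 are versions of known results, proved in the form we need.

### S.1 Flat Families Give Hard Designs

A vector is $N$-sparse if it has at most $N$ nonzero entries. Let $\mathcal T$ be a family of subsets of a finite set $\Omega$, each of size $s_0$. Call $\mathcal T$ *$(N,\lambda)$-flat* if every $N$-sparse vector $v$ in the real span of $\{1_T:T\in\mathcal T\}$ satisfies

$$s_0\|v\|_\infty^2\le\lambda\|v\|^2.$$

**Lemma S.1.** *Assume (C.1) and (C.2). Let $\mathcal T$ be a $(3Ks_0,\lambda)$-flat family of $M\ge2$ sets, with $s_0\le s$ and $|\Omega|\le s_0\sqrt G$. Put $\delta=(\log M+\sqrt{m\log M})/(96\lambda)$. There is a regular design on which every selector has $P_\beta(\hat t=t)\le M^{-1/4}$ for some $\beta\in\Theta(\delta)$.*

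*Proof. Step 1: adjusting the size.* Put $J=\lfloor s/s_0\rfloor$, $s_1=Js_0$ and $N_1=(K+1)s$. Replace every point of $\Omega$ by $J$ copies. Vectors in the new span are constant across copies, and $N_1/J\le2(K+1)s_0\le3Ks_0$. So the new family, still called $\mathcal T$, has sets of size $s_1$ and is $(N_1,\lambda)$-flat.

Since $J|\Omega|+s\le s\sqrt G+s\le G$, we may embed the new ground set in $\{1,\dots,G\}$ and fix a set $t_0$ of $s-s_1$ further indices. Let $W\subset\mathbb R^G$ be the span of the $1_T$, and $P_W$ the projection onto it.

*Step 2: the design.* Let $A=P_W+\Lambda(I-P_W)$. For large enough $\Lambda$,

$$\|Av\|^2\ge\frac{s_1}{2\lambda}\|v\|_\infty^2\quad\text{for all }N_1\text{-sparse }v\in\mathbb R^G. \tag{S.1}$$

Otherwise, take counterexamples with $\|v\|_\infty=1$ along a sequence $\Lambda\to\infty$. A limit point is $N_1$-sparse, lies in $W$, and has $\|v\|_\infty=1$ and $\|v\|^2\le s_1/(2\lambda)$. This contradicts flatness.

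Let $\Phi$ be an $n\times Gm$ matrix of independent $N(0,1/n)$ entries. On a fixed subspace of dimension at most $n/16$, we have $\frac12\|z\|\le\|\Phi z\|\le2\|z\|$ except with probability $2e^{-n/32}$ (Davidson and Szarek, 2001). By (C.2), $N_1m\le n/16$ and $G^{N_1}\le e^{n/64}$. So we can fix $\Phi$ for which these bounds hold on the span of any $N_1$ or fewer groups of $A\otimes I_m$. For Section 3.2, use instead $\Phi=\Phi_0\otimes I_m$, where $\Phi_0$ is chosen in this way for $m=1$. The same bounds then hold.

Set $X=\Phi(A\otimes I_m)$. Applying (S.1) to each of the $m$ coordinates and summing gives

$$\|Xv\|^2\ge\frac{s_1}{8\lambda}\max_g\|v_g\|^2 \tag{S.2}$$

whenever $v$ has at most $N_1$ nonzero groups. Hence $X$ becomes regular after a change of basis within each group. Such a change preserves spans and active sets, so we continue in the present basis.

*Step 3: the parameters.* Put $b=\max\{\frac12\log M,\sqrt{m\log M}\}$ and $\zeta^2=b/(4s_1)$. For $T\in\mathcal T$ and $\omega\in\{\pm m^{-1/2}\}^m$, let $\beta_g=\zeta\omega$ on $T$. On $t_0$ let $\beta_g$ be a fixed vector of norm $\zeta$, and elsewhere let $\beta_g=0$. Then $t=T\cup t_0$ has size $s$.

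Let $\tilde\beta$ be supported on a model $k\not\supseteq t$ with $|k|\le Ks$. Then $\beta-\tilde\beta$ has at most $N_1$ nonzero groups, one of which has norm $\zeta$. By (S.2), $\Delta(\beta;K)\ge b/(32\lambda)\ge\delta$.

*Step 4: the error probability.* Because $A1_T=1_T$, the mean is $\mu_0+H_T\omega$, where $\mu_0$ is the contribution of $t_0$ and $H_T=\zeta\Phi(1_T\otimes I_m)$. Note that $\|H_T\|_{\rm op}^2\le b$. Let $L_T$ be the density, relative to $P_0=N(\mu_0,I)$, of the mixture over uniform $\omega$. With $\tilde\omega$ an independent copy,

$$E_0L_T^2=E\exp(\omega'H_T'H_T\tilde\omega)\le\exp\big(\min\{b,\ b^2/(2m)\}\big)\le M^{1/2},$$

where the second term of the minimum comes from $\cosh x\le e^{x^2/2}$. Two applications of the Cauchy–Schwarz inequality bound the average success probability by

$$\frac1M\sum_T\big\{M^{1/2}P_0(\hat t=T\cup t_0)\big\}^{1/2}\le M^{-1/4}.\qquad\square$$

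### S.2 Flat Families from Polynomials

Fix positive integers $D,h,w,N$ with $h\le Dw$, an integer $d\ge2$, and a prime $p\ge\max\{D,h\}$. Let $\mathbb F_0$ be a finite field of characteristic $p$, and let $\mathbb F$ be its extension of degree $w^{d-1}$. Put $\mathcal Y=\{0,\dots,D-1\}\subseteq\mathbb F_0$. Let $V$ be the space of polynomials over $\mathbb F$ of degree less than $h$.

Write $[f]_y$ for the residue of $f$ modulo $(x-y)^w$. Two distinct polynomials *collide at $y$* if these residues agree. For $f\in B\subseteq V$, let $\kappa_B(f)$ be the fraction of $y\in\mathcal Y$ at which $f$ collides with another member of $B$.

A nonempty set $B$ is *$\theta$-crowded* if $\kappa_B(f)>\theta$ for all $f\in B$. A set $S\subseteq V$ is *good* if it has no $\frac14$-crowded subset of size at most $N$. Translates of good sets are good.

The first lemma is the expander argument of Berinde et al. (2008).

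**Lemma S.2.** *Let $S$ be good and let $\nu\in\mathbb R^S$ be $N$-sparse. Let $\nu_y$ be obtained by summing $\nu$ over each residue class $[\,\cdot\,]_y$. Then $\|\nu\|_1\le\frac2D\sum_{y\in\mathcal Y}\|\nu_y\|_1$.*

*Proof.* Let $\chi(B)=\sum_y\big(|B|-|\{[f]_y:f\in B\}|\big)$. Removing $f$ from $B$ lowers $\chi$ by $D\kappa_B(f)$. Repeatedly removing an element with $\kappa\le\frac14$ shows that $\chi(B)\le D|B|/4$ for all $B\subseteq S$ with $|B|\le N$.

List the support of $\nu$ as $f_1,f_2,\dots$ in decreasing order of $|\nu|$. Let $\chi_i$ count the points at which $f_i$ collides with an earlier element. Then $\chi_1+\dots+\chi_i=\chi(\{f_1,\dots,f_i\})\le Di/4$. Summation by parts gives $\sum_i\chi_i|\nu(f_i)|\le D\|\nu\|_1/4$.

In each residue class, the absolute value of the sum is at least that of its first term minus those of the others. Hence

$$\sum_y\|\nu_y\|_1\ge D\|\nu\|_1-2\sum_i\chi_i|\nu(f_i)|\ge\tfrac D2\|\nu\|_1.\qquad\square$$

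Let $\mathcal P$ be the space of polynomials in $\mathbb F_0[x_1,\dots,x_d]$ with degree less than $h$ in each variable. The grid $\mathcal Y^d$ has $s_0=dD^{d-1}$ axis-parallel lines.

Consider the line $L$ in direction $i$ whose other coordinates are $y_j$. Expand $F\in\mathcal P$ in powers of $x_j-y_j$ for $j\ne i$, and keep the terms in which all these exponents are below $w$. The coefficients are $w^{d-1}$ polynomials in $x_i$. Using a fixed basis of $\mathbb F$ over $\mathbb F_0$, we regard them as a single element $F_L\in V$, the *view* of $F$ on $L$.

Given good sets $S_L\subseteq V$, define

$$\Omega=\{\text{lines}\}\times V,\qquad T_F=\{(L,F_L):L\text{ a line}\},\qquad \mathcal T=\{T_F:\ F_L\in S_L\text{ for all }L\}.$$

**Lemma S.3.** *The map $F\mapsto T_F$ is injective. If $N=3Ks_0$, then $\mathcal T$ is $(N,\,3Kd^24^{d-1})$-flat.*

*Proof.* For $y\in\mathcal Y^d$, let $F_y$ be the array of Taylor coefficients of $F$ at $y$ with all exponents below $w$. If $L$ passes through $y$ in direction $i$, then $F_y$ and $[F_L]_{y_i}$ determine each other, because $y_i\in\mathbb F_0$. The map $F\mapsto(F_y)_y$ is the $d$-fold tensor power of the univariate map $f\mapsto([f]_y)_{y\in\mathcal Y}$. The latter is injective since $h\le Dw$, which proves the first claim.

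Let $v=\sum_F\alpha_F1_{T_F}$ be $N$-sparse, with real $\alpha_F$ and $T_F\in\mathcal T$. Its restriction $v_L=v(L,\cdot)$ is obtained by summing $\alpha$ over the fibres of $F\mapsto F_L$. It is $N$-sparse and supported in $S_L$. Define $v_y$ by summing $\alpha$ over the fibres of $F\mapsto F_y$. For every line $L$ through $y$, the entries of $v_y$ are the sums of $v_L$ over residue classes. The triangle inequality and Lemma S.2 give

$$\|v_y\|_1\le\|v_L\|_1\quad(y\in L),\qquad \|v_L\|_1\le\frac2D\sum_{y\in L}\|v_y\|_1.$$

So $\|v_L\|_1$ is at most twice the average of $\|v_{L'}\|_1$ over the lines $L'$ that meet $L$ in any one prescribed other direction.

Apply this $d-1$ times, using each of the other directions once. At the end, every coordinate except the last direction has been averaged over $\mathcal Y$. The final average is therefore over all $D^{d-1}$ lines in that direction, and

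$$\|v\|_\infty\le\max_L\|v_L\|_1\le(2/D)^{d-1}\|v\|_1\le\frac{d\,2^{d-1}}{s_0}\sqrt N\,\|v\|.$$

Squaring and substituting $N=3Ks_0$ finishes the proof. $\square$

We will use the identity

$$\log|\mathcal P|=(h/w)^{d-1}\log|V|. \tag{S.3}$$

In both applications we will check that

$$hw^{d-1}\log p\le\tfrac12\log G. \tag{S.4}$$

We then take $\mathbb F_0$ to be the largest field of characteristic $p$ for which $|V|\le\sqrt G$. This gives $|V|\ge G^{1/4}$ and $|\Omega|\le s_0\sqrt G$.

### S.3 Proof of Theorem 2.1

The singletons of a set of size $\lfloor\sqrt G\rfloor$ form an $(N,1)$-flat family for every $N$. By Lemma S.1, there is a regular design on which every selector has

$$P_\beta(\hat t=t)\le G^{-c}\quad\text{for some }\beta\in\Theta(c\psi(1)). \tag{S.5}$$

Put $u=2^{17}$. For $s<8u$, (S.5) proves the theorem. For $s\ge8u$, choose

$$d=2,\quad j=\lfloor s/(8u)\rfloor,\quad D=4uj,\quad s_0=2D,\quad N=3Ks_0,\quad w=2N,\quad h=jw,$$

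and a prime $p\in[h,2h]$. Then $s_0\le s$, $\max\{D,N\}\le h\le Dw$, $hw\le5K^2s^3/u$ and $p\le(Ks)^2$. Thus (C.3) implies (S.4). It also gives $\log|V|\ge\frac14\log G\ge16u$.

We will obtain a good set by random deletion. By (S.3), keeping a fraction $|V|^{-\gamma}$ of the views on each line leaves many polynomials if $\gamma$ is a small multiple of $1/u$. The main point is that $\gamma$ of order $1/u^2$ already removes all small crowded sets.

We start from the Wronskian bound of Guruswami and Kopparty (2016).

**Lemma S.4.** *Let $U\subseteq V$ be an $\mathbb F$-subspace of dimension $r\le N$, and let $U_y=\{f\in U:[f]_y=0\}$. Then $D^{-1}\sum_y\dim U_y\le r/(2u)$.*

*Proof.* Take a monic basis with distinct degrees. Its Wronskian has degree at most $rh$. Its leading coefficient is the Vandermonde determinant of those degrees, which is nonzero because $h\le p$. A change of basis multiplies the Wronskian by a nonzero constant.

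Using a basis that extends a basis of $U_y$ shows that the Wronskian vanishes at $y$ to order at least $(w-r+1)\dim U_y\ge\frac w2\dim U_y$. Hence $\sum_y\dim U_y\le2rh/w=Dr/(2u)$. $\square$

Let $\dim B$ denote the affine dimension of $B$ over $\mathbb F$. The next lemma shows that a crowded set is much larger than its dimension. Related bounds on list sizes, derived from the property in Lemma S.4, appear in Brakensiek et al. (2025).

**Lemma S.5.** *If $B$ is $\frac14$-crowded and $|B|\le N$, then $|B|>u^2/128$ and $\dim B\le512|B|/u^2$.*

*Proof.* All sets in this proof have size at most $N$. Given $B$, let $U$ be the span of its differences, so that $\dim U=\dim B$. If $B$ is $\theta$-crowded, then $U_y\ne0$ at more than $\theta D$ points. Lemma S.4 gives

$$|B|>\dim B>2\theta u. \tag{S.6}$$

Next suppose that $B$ is $2\theta$-crowded and has no $\theta$-crowded subset of size at most $b$. We claim that

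$$\dim B\le2|B|\big(1/b+e^{-\theta u/2}\big). \tag{S.7}$$

Draw $y_1,\dots,y_u$ independently and uniformly from $\mathcal Y$. Start with the empty graph on $B$, and at step $i$ join all pairs that collide at $y_i$. Call a component small if it has at most $b$ elements.

A small component $B'$ contains some $f$ with $\kappa_{B'}(f)\le\theta$, while $\kappa_B(f)>2\theta$. So the next step joins $B'$ to another component with probability at least $\theta$. Every newly formed small component is a union of at least two old small components. The expected number of small components therefore shrinks by a factor of at most $1-\theta/2$ at each step. There are never more than $|B|/b$ other components. After $u$ steps, the expected number of components is at most $|B|(1/b+e^{-\theta u/2})$.

Differences within a component lie in $U_{y_1}+\dots+U_{y_u}$. Hence

$$\dim U\le\sum_{i=1}^u\dim U_{y_i}+\#\{\text{components}\}.$$

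By Lemma S.4 the sum has expectation at most $\frac12\dim U$. Taking expectations proves (S.7).

We apply (S.7) twice. By (S.6), we may first take $\theta=1/16$ and $b=u/8$. Every $\frac18$-crowded set then satisfies $u/4<\dim B\le32|B|/u$, so $|B|>u^2/128$. This allows us to take $\theta=1/8$ and $b=u^2/128$, which gives $\dim B\le512|B|/u^2$ for every $\frac14$-crowded set. Such a set is also $\frac18$-crowded, so both claims follow. $\square$

The deletion step is the random construction of subspace-evasive sets (Guruswami, 2011).

**Lemma S.6.** *With $\gamma=2304/u^2$, there is a good set $S$ with $|S|\ge\frac12|V|^{1-\gamma}$.*

*Proof.* Keep each element of $V$ independently with probability $|V|^{-\gamma}$. The number of sets of size $i\le N$ and affine dimension at most $r$ is at most $|V|^{r+1}|\mathbb F|^{ri}\le|V|^{2r+1}$, because $i\le h$.

By Lemma S.5, $\frac14$-crowded sets occur only for $i>u^2/128$, and for them we may take $2r+1\le1152i/u^2$. The expected number of such sets of size $i$ that survive is at most $|V|^{-1152i/u^2}\le|V|^{-9}$. Since $N\le|V|$, the kept set fails to be good with probability at most $|V|^{-8}$. By Chebyshev's inequality, it has the stated size with probability at least $1/2$. $\square$

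Now let the sets $S_L$ be independent uniform translates of $S$. Each is good, and a given $F$ satisfies all $2D$ constraints with probability $(|S|/|V|)^{2D}$. By (S.3), some choice of translates gives a family of size $M$ with

$$\log M\ge j\log|V|-8uj(\gamma\log|V|+\log2)\ge\frac j2\log|V|\ge\frac{s\log G}{128u}.$$

Here we used $8u\gamma<0.141$, $\log|V|\ge16u$ and $j\ge s/(16u)$. By Lemma S.3 the family is $(3Ks_0,48K)$-flat, and Lemma S.1 completes the proof. $\square$

### S.4 Proof of Theorem 2.2

Here no deletion is needed. We use a multilinear version of the argument by which Kalev and Ta-Shma (2022) showed that multiplicity codes give lossless expanders.

**Lemma S.7.** *In the setting of Section S.2, if $2^w>2N$ and $D\ge8wh$, then $V$ is good.*

*Proof.* Let $B\subseteq V$ with $1\le|B|\le N$. Consider polynomials $Q(x,z_0,\dots,z_{w-1})$ over $\mathbb F$ that are multilinear in $z$ and have degree less than $wh$ in $x$. They form a space of dimension $wh2^w>2whN$. The polynomial $Q[f]=Q(x,f,f',\dots,f^{(w-1)})$ has degree less than $2wh$. So some nonzero $Q$ satisfies $Q[f]=0$ for all $f\in B$.

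Choose such a $Q$ of least total degree in $z$. This degree is positive. Let $z_i$ be the last variable that occurs, and write $Q=Q_0+z_iQ_1$, where $Q_0$ and $Q_1$ involve only $x,z_0,\dots,z_{i-1}$. By minimality, $Q_1[f]\ne0$ for some $f\in B$.

Suppose that $\tilde f\in B$ collides with this $f$ at $y$. Then $\tilde f-f$ vanishes at $y$ to an exact order $r$ with $i<w\le r<p$. Its $i$th derivative vanishes to exact order $r-i$, and its lower derivatives vanish to higher order. In the identity

$$0=\big(Q_0[\tilde f]-Q_0[f]\big)+\tilde f^{(i)}\big(Q_1[\tilde f]-Q_1[f]\big)+(\tilde f-f)^{(i)}Q_1[f],$$

the first two terms are divisible by $(x-y)^{r-i+1}$. Therefore $Q_1[f](y)=0$. This happens at fewer than $2wh\le D/4$ points, so $B$ is not $\frac14$-crowded. $\square$

Choose

$$d=a+2,\quad D=\big\lfloor(\bar s/d)^{1/(a+1)}\big\rfloor,\quad N=3Ks_0,\quad w=\lceil\log_2N\rceil+2,\quad h=\lfloor D/(8w)\rfloor,$$

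and a prime $p\in[D,2D]$. Then $s_0=dD^{a+1}\le\bar s$. Since $K\le\bar s$, we have $w=O(\log\bar s)$. For $C_a$ large enough, $h\ge D/(16w)$ and

$$hw^{a+1}\log p=O_a\big(\bar s^{1/(a+1)}(\log\bar s)^{a+1}\big)\le\tfrac12\bar s^{1/a}\le\tfrac12\log G.$$

So (S.4) holds. By Lemma S.7 we may take $S_L=V$ for every line. Lemma S.3 and (S.3) give a $(3Ks_0,3Kd^24^{d-1})$-flat family with

$$\log M=(h/w)^{a+1}\log|V|\ge\frac{c_a'\,\bar s\log G}{(\log\bar s)^{2a+2}}$$

for some $c_a'>0$. The right side exceeds $4\log G$ when $C_a$ is large. Lemma S.1 now gives the theorem. $\square$

### S.5 Proofs of the Upper Bounds

*Proof of Theorem 2.3.* Let $R$ be chi-squared with $r$ degrees of freedom and noncentrality $b$. By Birgé (2001, Lemma 8.1), each of the inequalities

$$R-r\le b+2\sqrt{(r+2b)x}+2x,\qquad R-r\ge b-2\sqrt{(r+2b)x}$$

fails with probability at most $e^{-x}$. For $r\le m$ and $x=3j\log G$, the bound $2\sqrt{2bx}\le b/2+4x$ turns them into

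$$R-r\le\tfrac32b+18\psi(j),\qquad R-r\ge\tfrac12b-12\psi(j). \tag{S.8}$$

For each $k\supseteq t$ and $g\in k$, apply (S.8) to $\Gamma_g(k)$ with $j=|k|$. Use the upper bound if $g\notin t$ and the lower bound if $g\in t$. All these bounds hold except with probability $\sum_jj\binom GjG^{-3j}\le1/G$. We work on this event.

If $g\notin t$, then $b\le\|e\|^2\le\psi(|k|)$, so $\Gamma_g(k)\le20\psi(|k|)$. Hence $t$ is closed.

Let $k_0\ne t$ have size at most $s$. Choose $g\in t\setminus k_0$ and put $k=k_0\cup t$. Since $|k|\le2s$, the noncentrality satisfies

$$\sqrt b\ge\|(I-P_{k\setminus g})X\beta\|-\|e\|\ge(\sqrt{160}-1)\sqrt{\psi(s)}.$$

Thus $b>128\psi(s)\ge64\psi(|k|)$, and $\Gamma_g(k)>20\psi(|k|)$. So $k_0$ is not closed, and $\hat t_{\rm cl}=t$. $\square$

*Proof of Theorem 2.4.* The case $K=2$ follows from Theorem 2.3, because $\psi(s)\le2s\log G$. Let $K\ge3$ and $J=\lfloor(K-1)/2\rfloor\ge K/4$. We debias a pilot estimator, as in Zhang and Zhang (2014). The correction comes from convex duality, as in Donoho (1994), combined with Maurey's sampling argument (Pisier, 1981).

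Define

$$\rho_g=\min\{\|Xv\|:\ v_g=1,\ v\text{ is }(K-1)s\text{-sparse}\}.$$

If $g\in t$ and $v$ attains this minimum, then $\beta-\beta_gv$ is $Ks$-sparse and vanishes at $g$. Hence

$$\rho_g^2\beta_g^2\ge\Delta(\beta;K)\qquad(g\in t). \tag{S.9}$$

Let $\mathcal C_g$ be the closed convex hull of the bounded symmetric set

$$\{(\rho_gv_g,Xv):\ v\text{ is }2s\text{-sparse},\ \|Xv\|\le1\}.$$

Write a finite convex combination as $(z_0,z)=E(\rho_gv_g,Xv)$, and let $\bar v$ be the average of $J$ independent copies of $v$. Since $\bar v$ is $(K-1)s$-sparse,

$$z_0\le E\rho_g|\bar v_g|\le E\|X\bar v\|\le\|z\|+J^{-1/2}.$$

Therefore $\max_{\mathcal C_g}\min_{\|\xi\|\le1}(z_0-\xi'z)\le J^{-1/2}$. By the minimax theorem, symmetry and scaling, there is a vector $\xi_g$ with $\|\xi_g\|\le1$, not depending on $Y$, such that

$$|\rho_gv_g-\xi_g'Xv|\le J^{-1/2}\|Xv\|\quad\text{for all }2s\text{-sparse }v. \tag{S.10}$$

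Let $\hat\beta$ minimize $\|Y-X\hat\beta\|$ over $s$-sparse vectors. Select the $s$ indices with the largest values of $|U_g|$, where $U_g=\rho_g\hat\beta_g+\xi_g'(Y-X\hat\beta)$. Gaussian concentration and a union bound show that, with probability at least $1-3/G$,

$$\|X(\hat\beta-\beta)\|\le2\max_{|k|=s}\|P_{k\cup t}\epsilon\|\le7\sqrt{s\log G},\qquad\max_g|\xi_g'\epsilon|\le2\sqrt{\log G}.$$

On this event, (S.10) gives for every $g$

$$|U_g-\rho_g\beta_g|\le2\sqrt{\log G}+14\sqrt{(s/K)\log G}\le\sqrt{200(1+s/K)\log G}<\tfrac12\sqrt{\Delta(\beta;K)}.$$

By (S.9), the selected set is $t$. $\square$

Corollary 2.5 follows from (S.5) and Theorems 2.1, 2.3 and 2.4.

### S.6 Proof of Proposition 2.6

Fix $t$ of size $s$ and take $X'X=n\Sigma\otimes I_m$. Here $\Sigma$ is block diagonal, with the identity on the complement of $t$. Its block on $t$ has eigenvalue $1/s$ on $1_t$ and eigenvalue $1+1/s$ on the orthogonal complement. Then $\Sigma_{gg}=1$ and $(\Sigma^{-1})_{gg}<2$.

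Give all active groups the same coefficient vector $v$, and put $\mu=X\beta$, so that $\|\mu\|^2=n\|v\|^2$. For $g\in t$, the squared distance from $\mu$ to the span of all other groups is $n\|v\|^2/(\Sigma^{-1})_{gg}$. Hence $\Delta(\beta;K)\ge\|\mu\|^2/2$ for every $K$.

(a) Take $\|\mu\|^2=\frac14sm\log G$. The matrix $\tau^2X_t'X_t$ has $(s-1)m$ eigenvalues of at least $G^2$. By (2.1),

$$\log\frac{P(Z=t\mid Y)}{P(Z=\emptyset\mid Y)}\le-(s-1)m\log G+\tfrac12\|P_tY\|^2\le-\tfrac14sm\log G+\|P_t\epsilon\|^2.$$

The right side tends to $-\infty$ in probability.

(b) There are absolute constants $c,C>0$ with $P(\chi^2_m\ge m+x)\ge c\exp(-C\min\{x,x^2/m\})$ for all $x>0$ (Zhang and Zhou, 2020). For a small absolute $c_1$, each inactive group therefore has $\|P_gY\|^2\ge m+c_1\psi(1)$ with probability at least $cG^{-1/4}$. These events are independent.

Split the inactive groups into $s$ blocks of size at least $\sqrt G$. With probability tending to one, every block contains such a group. Choosing one from each block gives a model $k$ with $\|P_kY\|^2\ge sm+c_1s\psi(1)$. If $\|\mu\|^2=c_1s\psi(1)/2$, then

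$$\|P_tY\|^2=sm+\|\mu\|^2+O_P(\sqrt{sm}+\|\mu\|),$$

which is smaller with probability tending to one. $\square$

## References

Berinde, R., Gilbert, A. C., Indyk, P., Karloff, H., and Strauss, M. J. (2008). "Combining geometry and combinatorics: a unified approach to sparse signal recovery." *46th Allerton Conference*.

Birgé, L. (2001). "An alternative point of view on Lepski's method." In *State of the Art in Probability and Statistics*. IMS.

Brakensiek, J., Chen, Y., Dhar, M., and Zhang, Z. (2025). "Combinatorial bounds for list recovery via discrete Brascamp–Lieb inequalities." Preprint.

Butucea, C., Mammen, E., Ndaoud, M., and Tsybakov, A. B. (2023). "Variable selection, monotone likelihood ratio and group sparsity." *The Annals of Statistics*, 51.

Chen, J. and Chen, Z. (2008). "Extended Bayesian information criteria for model selection with large model spaces." *Biometrika*, 95.

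Davidson, K. R. and Szarek, S. J. (2001). "Local operator theory, random matrices and Banach spaces." In *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Dinur, I., Kindler, G., Raz, R., and Safra, S. (2003). "Approximating CVP to within almost-polynomial factors is NP-hard." *Combinatorica*, 23.

Donoho, D. L. (1994). "Statistical estimation and optimal recovery." *The Annals of Statistics*, 22.

Gao, M. and Aragam, B. (2025). "Optimality and computational barriers in variable selection under dependence." arXiv:2510.03990.

Guo, Y., Zhu, Z., and Fan, J. (2021). "Best subset selection is robust against design dependence." arXiv:2007.01478.

Guruswami, V. (2011). "Linear-algebraic list decoding of folded Reed–Solomon codes." *IEEE Conference on Computational Complexity*.

Guruswami, V. and Kopparty, S. (2016). "Explicit subspace designs." *Combinatorica*, 36.

Guruswami, V., Lee, J. R., and Razborov, A. (2010). "Almost Euclidean subspaces of $\ell_1^N$ via expander codes." *Combinatorica*, 30.

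Ingster, Y. I. (1993). "Asymptotically minimax hypothesis testing for nonparametric alternatives I–III." *Mathematical Methods of Statistics*, 2.

Kalev, I. and Ta-Shma, A. (2022). "Unbalanced expanders from multiplicity codes." *APPROX/RANDOM*.

Misra, S., Vuffray, M., and Lokhov, A. Y. (2020). "Information theoretic optimal learning of Gaussian graphical models." *Conference on Learning Theory*.

Narisetty, N. N. and He, X. (2014). "Bayesian variable selection with shrinking and diffusing priors." *The Annals of Statistics*, 42.

Pisier, G. (1981). "Remarques sur un résultat non publié de B. Maurey." *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Schumaker, L. L. (2007). *Spline Functions: Basic Theory*, 3rd edition. Cambridge University Press.

Shen, X., Pan, W., and Zhu, Y. (2012). "Likelihood-based selection and sharp parameter estimation." *Journal of the American Statistical Association*, 107.

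Shen, X., Pan, W., Zhu, Y., and Zhou, H. (2013). "On constrained and regularized high-dimensional regression." *Annals of the Institute of Statistical Mathematics*, 65.

Wainwright, M. J. (2009). "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting." *IEEE Transactions on Information Theory*, 55.

Yang, X. and Narisetty, N. N. (2020). "Consistent group selection with Bayesian high dimensional modeling." *Bayesian Analysis*, 15(3): 909–935.

Zhang, A. R. and Zhou, Y. (2020). "On the non-asymptotic and sharp lower tail bounds of random variables." *Stat*, 9.

Zhang, C.-H. and Zhang, S. S. (2014). "Confidence intervals for low dimensional parameters in high dimensional linear models." *Journal of the Royal Statistical Society: Series B*, 76.

Zhang, Y., Liu, W., and Yang, Y. (2026). "A unified descriptive-complexity framework for model selection under correlated designs." arXiv:2608.26618.

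Zhao, P. and Yu, B. (2006). "On model selection consistency of Lasso." *Journal of Machine Learning Research*, 7.
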